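\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar\sigma}
\newcommand{\Wass}{\mathsf W_1}
\newcommand{\TV}{d_{\rm TV}}

\title{Conditional Diffusion Models Adapt to Manifolds:\\
A Short Proof for Smooth Densities Bounded Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bounds of Tang, Lin and Yang for conditional diffusion models trained by score matching over sparse ReLU networks. The conditional density is H\"older smooth and bounded below, either on a cube or on a sufficiently smooth manifold that moves with the covariate. The drift coefficient is smooth uniformly in time, and uniformly analytic in the degenerate case of covariate dimension zero. We keep their estimator, network sizes, rates and confidence level. The score is a ratio of two Gaussian integrals. We approximate both by sums of gated polynomials, with an error proportional to the denominator. One construction serves for the cube and the manifold, and it uses no projection onto the manifold, no tangent--normal decomposition and no reach.
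\end{abstract}

\section{Introduction}

Distribution regression asks for the whole law of a response $Y$ given a covariate $X$. A conditional diffusion model learns the score of a noisy version of that law and then runs the noising process backwards. Tang, Lin and Yang \cite{TLY} proved that this estimator adapts to low-dimensional structure in both variables. Suppose that $X$ ranges over a set of dimension $d_X$, and that given $X$ the response lies on a sufficiently smooth $d_Y$-dimensional manifold. Suppose also that its density is bounded below and has smoothness $\alpha_Y$ in the response and $\alpha_X$ in the covariate. With suitably sized networks, the average Wasserstein error is then at most
\[
n^{-\frac{1}{2+d_X/\alpha_X}}\ \vee\ n^{-\frac{1+1/\alpha_Y}{2+d_X/\alpha_X+d_Y/\alpha_Y}}
\]
up to logarithmic factors.

The hard step is to approximate the score by a network of the right size. At low noise the score points sharply towards a curved manifold that depends on $x$, and the proof in \cite{TLY} builds local approximations of the projections onto these manifolds. We show that the projections can be dispensed with. Our proof uses no lemma of \cite{TLY} and rests on the following simplifications.

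\begin{itemize}
\item \emph{Relative errors replace geometry.} We perturb the two Gaussian integrals under the integral sign. The lower bound on the density makes the error a small multiple of the denominator, however small the denominator is.
\item \emph{Rough localization replaces projection.} The network only has to find a latent box, about as wide as the noise, outside which the Gaussian kernel is negligible. On that box the kernel can be replaced by a polynomial, and the integral is again a polynomial.
\item \emph{Networks are built once.} The approximant is an exact circuit of sums, products and ReLUs. A single lemma converts it into a network.
\item \emph{The statistical steps are elementary.} Bernstein's inequality on one net replaces localization and peeling. The Wasserstein bound follows from Girsanov's formula and a second-moment estimate.
\end{itemize}

Two hypotheses in the main text of \cite{TLY} leave their uniformity implicit: the smoothness of the drift coefficient and the regularity of the charts. Assumptions B and D below spell out how we read them.

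\medskip
\noindent{\bf Other related works.}
The division into approximation, generalization and sampling errors is due to Oko, Akiyama and Suzuki \cite{OAS}. So are the device of changing the score one time block at a time and the idea of integrating a Taylor expansion of the Gaussian kernel. The latter was carried to conditional densities in \cite{FYWC}. Unconditional manifold data are treated in \cite{TY24,ADR,ZHZWC,FSLN}. The proofs in \cite{TY24,ZHZWC,FSLN} approximate projections. In particular, \cite{FSLN} runs Gauss--Newton iterations inside the network and then makes a Laplace expansion about the projected point. Our iteration \eqref{eq:chord} is a cruder relative of theirs, used only to place a box.

The concise proof in \cite{SAL} concerns unconditional, full-dimensional densities and networks with a one-sided Lipschitz constraint. Polynomial expansions on cells at the noise scale are used for general targets in \cite{Mu,GJ}, and \cite{GJ} treats smaller noise on a cube through truncated Gaussian moments. The variance bound needed for fast rates in score matching is studied in \cite{YP,SAL}. None of these works covers covariate-dependent manifolds, for which \cite{TLY} is the only earlier proof we know. We prove upper bounds only; for lower bounds see \cite{LNB,TY25}.

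\section{The Conditional Diffusion Model and its Estimator}

\subsection{Forward and backward processes with conditional score matching}

We observe $n$ independent copies $(X^{(j)},Y^{(j)})$ of $(X,Y)$. The covariate has law $\mu_X^*$ on $\M_X\subset\R^{D_X}$. Given $X=x$, the response has law $\mu_x$, carried by a set $\M_{Y|x}\subset\{y\in\R^{D_Y}:\|y\|\le L/2\}$. At time $t$, the Ornstein--Uhlenbeck process with drift coefficient $\delta_t$ started at $Y$ is distributed as
\[
Y_t=m_tY+\sigma_tZ,\qquad m_t=e^{-\int_0^t\delta_u\dd u},\qquad \sigma_t^2=1-m_t^2,
\]
where $Z$ is an independent standard Gaussian vector. Let $p_t(\cdot\,|\,x)$ be the density of $Y_t$ given $X=x$. Its score is
\begin{equation}\label{eq:tweedie}
s(w,x,t)=\nabla_w\log p_t(w\,|\,x)=-\sigma_t^{-1}\,\E[Z\mid Y_t=w,\,X=x].
\end{equation}
The estimator $\wh S$ minimizes
\begin{equation}\label{eq:risk}
\frac1n\sum_{j=1}^n\int_\tau^T\E_Z\big\|S(m_tY^{(j)}+\sigma_tZ,X^{(j)},t)+Z/\sigma_t\big\|^2\lambda(t)\dd t
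\end{equation}
over the class defined below, with $\lambda(t)=t$ or $\lambda\equiv1$. To generate a response at $x$, one solves
\begin{equation}\label{eq:back}
\mathrm dY^\dagger_u=\delta_{T-u}\big[Y^\dagger_u+2\wh S(Y^\dagger_u,x,T-u)\big]\dd u+\sqrt{2\delta_{T-u}}\dd B_u,\qquad Y^\dagger_0\sim\mathcal N(0,I).
\end{equation}
The estimate $\wh\mu_x$ is the law of $\pi(Y^\dagger_{T-\tau})$, where $\pi(y)=y\,\mathbf 1(\|y\|_\infty\le L)$.

\subsection{Neural network class}

\noindent\textbf{Definition} (network class): $\Phi(H,W,R,B,V)$ consists of the ReLU networks with $H$ affine layers, hidden width $W$ and at most $R$ nonzero parameters, whose parameters are bounded by $B$ and whose output coordinates are bounded by $V$.

\medskip
Put $t_i=2^i\tau$, with $t_\cI=T$, and $I_i=[t_{i-1},t_i)$. The risk \eqref{eq:risk} is minimized over the functions that agree on each block $I_i$ with a member of $\Phi_i=\Phi(H_i,W_i,R_i,B_i,V_i)$. The minimization therefore splits over the blocks.

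\section{Main Theoretical Results}

Constants in $O$, $\Theta$, $\lesssim$ and $\asymp$ depend only on the dimensions and on the constants in the assumptions and the tuning. A tilde also hides powers of $\log n$. Throughout, $n$ is large.

Let $a_1,a_2>0$. We call a function $f(z,x)$ on a bounded domain \emph{$C^{a_1,a_2}$-smooth} if every point $(z_0,x_0)$ of the domain has a \emph{local polynomial} $P$, with degree and coefficients bounded by a constant, such that
\begin{equation}\label{eq:smooth}
\|f(z,x)-P(z,x)\|\lesssim\|z-z_0\|^{a_1}+\|x-x_0\|^{a_2}
\end{equation}
on the domain. This Taylor property is all that we use of the H\"older classes of \cite{TLY}. It implies that $f$ is bounded and H\"older continuous, with exponents $a_1\wedge1$ in $z$ and $a_2\wedge1$ in $x$.

Both theorems use the tuning of \cite{TLY}. With $\eps=n^{-1/(2\alpha_Y+d_Y+\alpha_Yd_X/\alpha_X)}$, it is
\begin{equation}\label{eq:tuning}
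\begin{gathered}
\tau=\wt\Theta(\eps^{2(\alpha_Y+1)}),\qquad T=\Theta(\log n),\qquad H_i=\Theta(\log^4n),\\
W_i,\,R_i=\wt\Theta\Big(n^{\frac{d_X}{2\alpha_X+d_X}}\,t_i^{-\frac{\alpha_Xd_Y}{2\alpha_X+d_X}}\wedge\eps^{-d_Y-\frac{\alpha_Yd_X}{\alpha_X}}\Big),\\
2\le B_i\le e^{O(\log^4n)},\qquad V_i=\Theta\Big(\sqrt{\tfrac{\log n}{t_i\wedge1}}\Big).
\end{gathered}
\end{equation}
As usual, the constants and logarithmic factors in $T,H_i,W_i,R_i,V_i$ are taken large enough. The range for $B_i$ contains the choice in \cite{TLY}.

\subsection{Density regression on a cube}

Here $\M_X=[-1,1]^{D_X}$ and $\M_{Y|x}=[-1,1]^{D_Y}$, and we set $d_X=D_X$ and $d_Y=D_Y$.

\medskip
\noindent\textbf{Assumption A} (density): $\mu_x$ has a Lebesgue density on the cube that is $C^{\alpha_Y,\alpha_X}$-smooth in $(y,x)$ and bounded below by a positive constant.

\medskip
\noindent\textbf{Assumption B} (drift coefficient): $0<c_1\le\delta_t\le c_2$, and $\delta$ is infinitely differentiable with each derivative bounded on $[0,\infty)$. In the degenerate case $d_X=0$, the bounds have the form $\|\delta^{(k)}\|_\infty\le C^{k+1}k!$.

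\begin{theorem}[Density regression; {\cite[Theorem 1]{TLY}}]\label{th:cube}
Under Assumptions A and B and the tuning \eqref{eq:tuning}, with probability at least $1-n^{-1}$,
\begin{align}
\E_{x\sim\mu_X^*}\TV(\wh\mu_x,\mu_x)&=\tO\Big(n^{-\frac1{2+d_X/\alpha_X+d_Y/\alpha_Y}}\Big),\label{eq:tv}\\
\E_{x\sim\mu_X^*}\Wass(\wh\mu_x,\mu_x)&=\tO\Big(n^{-\frac1{2+d_X/\alpha_X}}\vee n^{-\frac{1+1/\alpha_Y}{2+d_X/\alpha_X+d_Y/\alpha_Y}}\Big).\label{eq:w1}
\end{align}
\end{theorem}

\begin{remark}
The statement of Assumption B in \cite{TLY} names no bounds on the derivatives. We read it uniformly in time, as in \cite{OAS}, because the networks must approximate $m_t$ and $\sigma_t$ up to a horizon $T\to\infty$. We claim nothing for drifts without such bounds. The bounds hold for constant $\delta$ and are used only in Lemma~\ref{lem:clock}.
\end{remark}

\subsection{Distribution regression with manifold structures}

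\noindent\textbf{Assumption C} (covariate space): $\M_X$ is compact and has an $r$-net of size $O(r^{-d_X})$ for every $r\in(0,1]$.

\medskip
\noindent\textbf{Assumption D} (response manifolds): Each $\M_{Y|x}$ is a $d_Y$-dimensional submanifold, on which $\mu_x$ has a density bounded below with respect to volume. There are a radius $r_0>0$ and a closed cube $\cZ\subset\R^{d_Y}$ with the following property. For every $\omega=(x_0,y_0)$ with $y_0\in\M_{Y|x_0}$, and for $x\in\M_X$ with $\|x-x_0\|<r_0$:
\begin{itemize}
\item a decoder $G^\omega(\cdot,x)$ maps $\cZ$ bijectively onto a subset of $\M_{Y|x}$ containing $\M_{Y|x}\cap\mathbb B(y_0,r_0)$, and its inverse, the encoder, is Lipschitz;
\item the encoder sends the restriction of $\mu_x$ to that subset to a measure with density $v^\omega(\cdot,x)$;
\item as functions of $(z,x)$, $G^\omega$ is $C^{\beta_Y,\beta_X}$-smooth and $v^\omega$ is $C^{\alpha_Y,\alpha_X}$-smooth.
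\end{itemize}
All constants are uniform in $\omega$ and $x$.

\begin{theorem}[Distribution regression on manifolds; {\cite[Theorem 2]{TLY}}]\label{th:main}
Let Assumptions B, C and D hold with $\beta_Y\ge\alpha_Y+1$ and $\beta_X\ge\alpha_X+\alpha_X/\alpha_Y$. Under the tuning \eqref{eq:tuning}, the Wasserstein bound \eqref{eq:w1} holds with probability at least $1-n^{-1}$.
\end{theorem}

\begin{remark}
Assumption C follows from the local packing condition of \cite{TLY}, and our condition on $\beta_Y$ follows from their $\beta_Y\ge(\alpha_Y\vee1)+1$. Assumption D is the encoder--decoder assumption of their main text, with the uniformity and nondegeneracy of the charts written out. The cube is a convenience: if the charts are given on a latent ball centred at the code of $y_0$, restrict them to an inscribed cube and decrease $r_0$.
\end{remark}

\subsection{Proof highlights}

Block $I_i$ has noise level $\bs_i$. We use cells of side $h_i$ in the latent variable and of radius $r_i$ in the covariate, where
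\[
\bs_i=\sqrt{t_i\wedge1},\qquad h_i=\bs_i\vee\eps,\qquad r_i=(nh_i^{d_Y})^{-\frac1{2\alpha_X+d_X}}\qquad(1\le i\le\cI).
\]
Note that $\sigma_t\asymp\bs_i$ on $I_i$ and that $|I_i|\le T\bs_i^2$. The accuracy and the number of cells are
\[
\eta_i=r_i^{\alpha_X},\qquad N_i=h_i^{-d_Y}r_i^{-d_X}=n\eta_i^2 .
\]
Substitution gives $\eta_i=\eps^{\alpha_Y}$ when $h_i=\eps$. Since $\eps\le h_i\le1$,
\begin{equation}\label{eq:scales}
n^{-1/2}\le\eta_i\le\eps^{\alpha_Y},\qquad N_i\ge n^{\frac{d_X}{2\alpha_X+d_X}},\qquad W_i,R_i=\wt\Theta(N_i).
\end{equation}
Let $\rho_i=\eta_i$ for Theorem~\ref{th:cube} and $\rho_i=h_i\eta_i/\bs_i$ for Theorem~\ref{th:main}. Write
\[
\cE_i(S;x)=\int_{I_i}\E\big[\|(S-s)(Y_t,x,t)\|^2\,\big|\,X=x\big]\dd t,\qquad \cE_i(S)=\E_{x\sim\mu_X^*}\,\cE_i(S;x).
\]
The next three lemmas hold in the setting of either theorem. They are proved in full in the appendices.

\begin{lemma}[Approximation error]\label{lem:approx}
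For every $i$ there is $S_i^\circ\in\Phi_i$ with $\cE_i(S_i^\circ)=\tO(\rho_i^2)$.
\end{lemma}

\begin{lemma}[Generalization error]\label{lem:gen}
With probability at least $1-n^{-1}$, for all $i$,
\[
\cE_i(\wh S)\lesssim\cE_i(S_i^\circ)+\tO(N_i/n).
\]
\end{lemma}

\begin{lemma}[Sampling error]\label{lem:sample}
For every sample and every $x\in\M_X$,
\[
\Wass(\wh\mu_x,\mu_x)\lesssim\sqrt\tau+n^{-1}+\sqrt{\log n}\,\sum_i\bs_i\,\cE_i(\wh S;x)^{1/2}.
\]
Under Assumption A, also $\TV(\wh\mu_x,\mu_x)\lesssim\tau^{(\alpha_Y\wedge1)/2}+n^{-1}+\sum_i\cE_i(\wh S;x)^{1/2}$.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{th:cube} and \ref{th:main}]
As $N_i/n=\eta_i^2\le\rho_i^2$, Lemmas~\ref{lem:approx} and~\ref{lem:gen} give $\cE_i(\wh S)=\tO(\rho_i^2)$ for all $i$, with the required probability. Average Lemma~\ref{lem:sample} over $x$ and apply Jensen's inequality. There are $O(\log n)$ blocks and $\bs_i\rho_i\le h_i\eta_i$, so the Wasserstein error is $\tO(\eps^{\alpha_Y+1}+\max_ih_i\eta_i)$. For fixed $n$, the product $h_i\eta_i$ is a power function of $h_i\in[\eps,1]$. It is thus at most the larger of its endpoint values, $\eps^{\alpha_Y+1}$ and $n^{-\alpha_X/(2\alpha_X+d_X)}$. This is \eqref{eq:w1}.

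On the cube, $\rho_i\le\eps^{\alpha_Y}$ and $(\alpha_Y+1)(\alpha_Y\wedge1)\ge\alpha_Y$. The total variation error is therefore $\tO(\eps^{\alpha_Y})$, which is \eqref{eq:tv}.
\end{proof}

\section{Conclusion}

The proof uses little about the response manifolds. It needs charts that are bi-Lipschitz and locally close to polynomials, and it needs $\mu_x$ to dominate the image of Lebesgue measure under each chart. The boundary of the cube requires no separate score approximation, because every integral is already taken over a box. As in \cite{TLY}, the constants and the powers of $\log n$ depend on the ambient dimensions, and optimization and time discretization are not analysed.

\appendix

\section{Preliminaries}

\subsection{A mixture representation}

\begin{lemma}\label{lem:mix}
In the setting of either theorem there is a constant $r_*>0$ with the following property. For each $x_0\in\M_X$ there are $O(1)$ pairs $(G_k,v_k)$, defined for $z$ in a cube $\cZ$ and $x\in\M_X\cap\mathbb B(x_0,r_*)$, such that $G_k$ is $C^{\beta_Y,\beta_X}$-smooth, $v_k$ is $C^{\alpha_Y,\alpha_X}$-smooth, $\|G_k(z,x)-G_k(z',x)\|\asymp\|z-z'\|$, and for all measurable $g\ge0$,
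\begin{equation}\label{eq:mix}
\int g\dd\mu_x=\sum_k\int_\cZ g(G_k(z,x))\,v_k(z,x)\dd z\ \gtrsim\ \sum_k\int_\cZ g(G_k(z,x))\dd z .
\end{equation}
\end{lemma}

\begin{proof}
On the cube take the single chart $G(z,x)=z$, which is smooth of every order, and let $v$ be the density.

Under Assumption D, take an $r_0/4$-net $\{y_k\}$ of the bounded set $\M_{Y|x_0}$, of size $O(1)$. Let $y\in\M_{Y|x}$. The decoder at $(x,y)$ is H\"older continuous in the covariate, so $y$ is within $O(r_*^{\beta_X\wedge1})$ of $\M_{Y|x_0}$. For small $r_*$ the balls $\mathbb B(y_k,r_0/2)$ therefore cover $\M_{Y|x}$. Fix a smooth $\phi$ with values in $[0,1]$, equal to $1$ on $\mathbb B(0,r_0/2)$ and supported in $\mathbb B(0,r_0)$. The functions $\varphi_k=\phi(\cdot-y_k)\prod_{l<k}(1-\phi(\cdot-y_l))$ sum to $1$ on $\M_{Y|x}$. This gives the equality in \eqref{eq:mix}, with
\[
G_k=G^{(x_0,y_k)},\qquad v_k=\varphi_k(G_k)\,v^{(x_0,y_k)}.
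\]
To obtain a local polynomial for $v_k$ at a point, expand $\varphi_k$ about the value of $G_k$ there, and substitute the local polynomials of $G_k$ and $v^{(x_0,y_k)}$. As $G_k$ is H\"older continuous, the remainder satisfies \eqref{eq:smooth} once the order of the expansion is a large enough constant.

The decoder is Lipschitz in $z$ because $\beta_Y>1$. The encoder is Lipschitz and the density is bounded below, so every Borel set $E\subset\cZ$ has $|E|\lesssim{\rm vol}\,G_k(E,x)\lesssim\mu_x(G_k(E,x))$. This gives the inequality in \eqref{eq:mix}.
\end{proof}

\subsection{From circuits to networks}

A \emph{circuit} starts from its inputs and from real constants, and applies binary sums, binary products and ReLUs. Call a function on a set $E$ \emph{$N$-computable} if it is evaluated exactly by a circuit of depth $O(\log n)$ with $\tO(N)$ gates, all of whose values on $E$ are at most $e^{O(\log^2n)}$ in modulus. We may compose $O(1)$ such functions, or add $n^{O(1)}$ of them in a binary tree; the gate counts add.

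The following are $1$-computable on arguments of size $n^{O(1)}$.
\begin{itemize}
\item[(a)] Maxima and minima of two numbers, and hence clipping. These have depth $O(1)$.
\item[(b)] Polynomials of degree $O(\log n)$ in $O(1)$ variables with coefficients at most $e^{O(\log^2n)}$, since they have $\tO(1)$ monomials. Bounded degree gives bounded depth.
\item[(c)] An approximation of $1/q$ with relative error at most $1/n$, for $q\in[1/\kappa,\kappa]$ and $\kappa=n^{O(1)}$. Take $J=O(\log n)$ and use repeated squaring in the classical identity
\[
\kappa^{-1}\prod_{l=0}^{J-1}\big(1+(1-q/\kappa)^{2^l}\big)=q^{-1}\big(1-(1-q/\kappa)^{2^J}\big).
\]
\end{itemize}

\begin{lemma}\label{lem:compile}
An $N$-computable function is within $1/n$, uniformly on $E$, of a ReLU network with height $O(\log^4n)$, width and sparsity $\tO(N)$, and parameters bounded by $2$.
\end{lemma}

\begin{proof}
We use Yarotsky's multiplication network \cite{Yar}, in the form of \cite[Lemma A.2]{SH}: for each $p\ge1$, a network of height $O(p)$ and width $6$, with parameters bounded by $1$, computes the product on $[0,1]^2$ within $2^{-p}$.

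Let $M=e^{O(\log^2n)}$ be a power of two bounding the values of the circuit. Multiplying by $M$, or producing a constant of size at most $M$, takes $O(\log M)$ doubling layers. After affine rescaling we thus have products on $[-2M,2M]^2$ within $16M^22^{-p}$. Replace each product gate by such a network. The largest error $e_l$ at depth $l$ satisfies $e_0=0$ and, as long as $e_l\le1$,
\[
e_{l+1}\le3Me_l+16M^22^{-p}.
\]
Hence $p=O(\log n\cdot\log M)=O(\log^3n)$ suffices, and the height is $O(p\log n)$. Values are passed between subnetworks and across layers by $v=v_+-(-v)_+$, at a cost of $O(\log^4n)$ parameters per gate. The same identity pads the network to a prescribed height.
\end{proof}

\begin{lemma}\label{lem:clock}
Fix $b'>0$. On $I_i$, each of $1/m_t$, $m_t/\sigma_t$ and $1/\sigma_t$ is within $n^{-b'}$ of an $N_i$-computable function of $t$.
\end{lemma}

\begin{proof}
Let $f(\theta)$ be one of these functions at $t=t_{i-1}(1+\theta)$, for $\theta\in[0,1]$. Since $\sigma_t^2\asymp t\wedge1$ and $1/m_t\le e^{c_2T}$, the chain rule gives $|f^{(k)}|\le C_kT^kn^C$, with $C$ independent of $k$. Blend the Taylor polynomials of degree $k-1$ at the knots $0,1/J,\dots,1$ by piecewise linear hat functions. The error is at most $C_kT^kn^C/(k!\,J^k)$.

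If $d_X>0$, take $J=\lceil n^{d_X/(2\alpha_X+d_X)}\rceil$ and a large constant $k$, and use \eqref{eq:scales}. If $d_X=0$, Assumption B makes the three functions holomorphic and at most $n^C$ on a disc of radius $c\,(t\wedge1)$ about each $t\in[\tau,T]$. Cauchy's estimate then allows $C_k=c^{-k}k!$. Take $J=\lceil2T/c\rceil$ and $k=O(\log n)$.
\end{proof}

\section{Proof of Lemma \ref{lem:approx}}

Fix a block and drop the index from $\bs,h,r,\eta,N,\rho$. Define
\[
K(\xi)=(K_0,K_1)(\xi)=(1,\xi)\,e^{-\|\xi\|^2/2},\qquad
F(u,x,a)=(F_0,F_1)=\int K\big(a(y-u)\big)\,\mu_x(\mathrm dy).
\]
At $u=w/m_t$ and $a=m_t/\sigma_t$ we have
\begin{equation}\label{eq:ratio}
p_t(w\,|\,x)=(2\pi\sigma_t^2)^{-D_Y/2}F_0,\qquad s(w,x,t)=\frac{F_1}{\sigma_tF_0}.
\end{equation}
Let $\gamma=n^{-b}$, with the constant $b$ so large that $(n/\sqrt\tau)^{D_Y}n\gamma\le n^{-2}$. Let $\Lambda=2\sqrt{b\log n}$, so that $\|K(\xi)\|\le\gamma$ when $\|\xi\|\ge\Lambda$. By \eqref{eq:tweedie}, the zero network has $\cE_i(0)\lesssim T$, which proves Lemma~\ref{lem:approx} if $\rho>\Lambda^{-3}$. From now on $\rho\le\Lambda^{-3}$.

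\subsection{The Gaussian integrals}

We consider $(u,x,a)$ with $\|u\|\le n^{O(1)}$, $x\in\M_X$ and $|a|\lesssim1/\bs$. If $\bs<\eps$ we also require $a\asymp1/\bs$.

\begin{lemma}\label{lem:core}
For each $x_0\in\M_X$ there is an $h^{-d_Y}$-computable function $F^{x_0}$ on this set such that
\[
\|F^{x_0}-F\|\lesssim\Lambda^2\rho\,F_0+\gamma\qquad\text{whenever }\|x-x_0\|\le2r .
\]
\end{lemma}

\begin{proof}
For large $n$ we have $2r<r_*$. Let $(G,v)$ be one of the pairs of Lemma~\ref{lem:mix} at $x_0$, and split $\cZ$ into $O(h^{-d_Y})$ cubic cells $Q$ of side at most $h$.

\smallskip
\emph{Step 1: replace $G$ and $v$ by polynomials.}
Cut each cell into subcubes of side at most $\eta^{1/\alpha_Y}$. If $\bs<\eps$, this number equals $h$ and we make no cut. On each subcube let $\wt G,\wt v$ be the local polynomials at its centre and $x_0$. For Theorem~\ref{th:cube}, take $\wt G=G$. The conditions on $\beta_Y,\beta_X$ and \eqref{eq:scales} give
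\[
|\wt v-v|\lesssim\eta,\qquad
\|\wt G-G\|\lesssim\eta^{\beta_Y/\alpha_Y}+\eta^{\beta_X/\alpha_X}\lesssim\eta^{1+1/\alpha_Y}\le h\eta .
\]
Put $\xi(z)=a(G(z,x)-u)$ and $\wt\xi(z)=a(\wt G(z,x)-u)$. In both theorems $\|\wt\xi-\xi\|+|\wt v-v|\lesssim\rho$, and in particular $\|\wt\xi-\xi\|\le1$. It follows that
\begin{equation}\label{eq:pert}
\|K(\wt\xi)\wt v-K(\xi)v\|\lesssim\Lambda^2\rho\,K_0(\xi)+\gamma .
\end{equation}
Indeed, if $\|\xi\|\ge\Lambda+1$, both terms on the left are $O(\gamma)$. Otherwise, as $\Lambda\rho\le1$, we have $\|K\|+\|\nabla K\|\lesssim\Lambda^2K_0(\xi)$ on the segment from $\xi$ to $\wt\xi$.

Integrate \eqref{eq:pert} over $\cZ$ and sum over the charts. By both parts of \eqref{eq:mix}, the sum of the integrals $\int_QK(\wt\xi)\wt v\dd z$ over all charts and cells is within $O(\Lambda^2\rho F_0+\gamma)$ of $F$. It remains to approximate each of these integrals, within $O(\gamma|Q|)$, by a $1$-computable function.

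\smallskip
\emph{Step 2: find a box.}
We construct a box $\Omega\subset Q$ and a point $\zeta\in\Omega$ such that
\begin{equation}\label{eq:box}
{\rm diam}\,\Omega\lesssim\Lambda\bs,\qquad \|\wt\xi\|\ge\Lambda\ \text{ on }Q\setminus\Omega .
\end{equation}
Let $z_Q$ be the centre of $Q$. If $\bs\ge\eps$, take $\Omega=Q$ and $\zeta=z_Q$.

If $\bs<\eps$, then $\wt G$ is a single polynomial on $Q$. Since $\beta_Y>1$, the matrix $\partial_z\wt G(z_Q,x_0)$ is the derivative at $z_Q$ of the bi-Lipschitz map $G(\cdot,x_0)$. It thus has a left inverse $A$ of norm $O(1)$. The coefficients of $\wt G$ are bounded, so $\|I-A\,\partial_z\wt G(z,x)\|=O(\eps+r)\le1/2$ on $Q$. With $\Pi_Q$ denoting coordinatewise clipping to $Q$, iterate
\begin{equation}\label{eq:chord}
\zeta_0=z_Q,\qquad\zeta_{l+1}=\Pi_Q\big(\zeta_l+A(u-\wt G(\zeta_l,x))\big).
\end{equation}
The map $z\mapsto z-A\wt G(z,x)$ is $\frac12$-Lipschitz on $Q$, and $\Pi_Q$ is $1$-Lipschitz and fixes $Q$. So for \emph{every} $z\in Q$,
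\[
\|\zeta_{l+1}-z\|\le\tfrac12\|\zeta_l-z\|+\|A\|\,\|u-\wt G(z,x)\| .
\]
After $O(\log n)$ steps we reach a point $\zeta\in Q$ with $\|\zeta-z\|\lesssim\bs\,(1+\|\wt\xi(z)\|)$ for all $z\in Q$. Hence $\Omega=Q\cap(\zeta+[-C\Lambda\bs,C\Lambda\bs]^{d_Y})$ satisfies \eqref{eq:box} for a large constant $C$. Each step has bounded depth, so $\zeta$ and the endpoints of the sides of $\Omega$ are $1$-computable.

\smallskip
\emph{Step 3: integrate a polynomial.}
Since $G$ is Lipschitz in $z$ and $\|\wt\xi-\xi\|\le1$, there is a constant $C'$ with $\|\wt\xi-\wt\xi(\zeta)\|\le C'\Lambda$ on $\Omega$. Let $\chi$ be the number $(C'+1)^2\Lambda^2+1-\|\wt\xi(\zeta)\|^2$ clipped to $[0,1]$. Let $\wh K$ be $K$ with the exponential series cut after $J$ terms.
\begin{itemize}
\item If $\chi<1$, then $\|\wt\xi\|\ge\Lambda$ on $\Omega$, so $\|K(\wt\xi)\|\le\gamma$ there.
\item If $\chi>0$, then $q=\|\wt\xi\|^2/2\lesssim\Lambda^2$ on $\Omega$. The remainder of the series for $e^{-q}$ is at most $(eq/J)^J$. So $\|\wh K(\wt\xi)-K(\wt\xi)\|\le\gamma$ there, for a suitable $J=O(\log n)$.
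\end{itemize}
Write $\chi\wh K-K=\chi(\wh K-K)-(1-\chi)K$ on $\Omega$, and use \eqref{eq:box} on $Q\setminus\Omega$. This gives
\[
\Big\|\chi\int_\Omega\wh K(\wt\xi)\,\wt v\dd z-\int_QK(\wt\xi)\,\wt v\dd z\Big\|\lesssim\gamma|Q| .
\]
On each subcube, $\wh K(\wt\xi)\wt v$ is a polynomial of degree $O(\log n)$ in $(z,u,x,a)$. Its coefficients are at most $n^{O(1)}$, because the sum of the absolute values of the coefficients is submultiplicative. If $\bs\ge\eps$, its integral over $\Omega=Q$ is a single polynomial in $(u,x,a)$, however many subcubes there are. If $\bs<\eps$, its integral is a polynomial in $(u,x,a)$ and the $2d_Y$ endpoints of $\Omega$. In both cases the degree is $O(\log n)$ and the coefficients are at most $n^{O(1)}$. By (a) and (b), $\chi\int_\Omega\wh K(\wt\xi)\wt v\dd z$ is $1$-computable. The bounds on the values of the circuit hold for all $x\in\M_X$, since the iterates never leave $Q$.
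\end{proof}

\subsection{Taking the ratio}

Take an $r$-net $\{x_j\}$ of $\M_X$ of size $O(r^{-d_X})$, and set
\[
\psi_j(x)=\big(2-\|x-x_j\|^2/r^2\big)_+,\qquad\Psi=\sum_j\psi_j,\qquad\wh F=\sum_j\psi_jF^{x_j}.
\]
Then $1\le\Psi\lesssim n$ on $\M_X$, and $\wh F/\Psi$ satisfies the bound of Lemma~\ref{lem:core} for every $x\in\M_X$. The circuit need not divide by $\Psi$, which cancels in $\wh F_1/\wh F_0$.

Call $(w,x,t)$, with $t\in I_i$, \emph{good} if $\|w\|\le n$ and $F_0\ge n\gamma$ in \eqref{eq:ratio}. At good points, feed $\wh F$ the approximations of $u=w/m_t$ and $a=m_t/\sigma_t$ given by Lemma~\ref{lem:clock}. The result is $N$-computable. As $K$ is Lipschitz, $F$ is $n^{O(1)}$-Lipschitz in $(u,a)$ on the relevant range. For large $b'$, the approximate arguments therefore change $F$ by at most $\gamma$, and they lie in the domain of Lemma~\ref{lem:core}. Since $\gamma\le F_0/n\le\rho F_0$, at good points
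\begin{equation}\label{eq:rel}
\|\wh F/\Psi-F\|\le C\Lambda^2\rho\,F_0\le F_0/2 .
\end{equation}
Jensen's inequality under the probability measure $K_0(a(y-u))\mu_x(\mathrm dy)/F_0$ gives
\[
\exp\big(\tfrac12\|F_1/F_0\|^2\big)\le1/F_0,
\]
a bound familiar from empirical Bayes theory \cite{JZ}. So $\|F_1/F_0\|\le\Lambda$ at good points, and \eqref{eq:rel} yields
\[
\big\|\wh F_1/\wh F_0-F_1/F_0\big\|\lesssim\Lambda^3\rho,\qquad\gamma\le\wh F_0\lesssim n .
\]
Carry out the division by (c), multiply by the approximation of $1/\sigma_t$, and apply Lemma~\ref{lem:compile}. We obtain a network within $O(\Lambda^3\rho/\bs)$ of $s$ at all good points. Clip its coordinates to $[-V_i,V_i]$. This does not increase the error at good points, where $\|s\|\le\Lambda/\sigma_t\le V_i$. By \eqref{eq:scales}, the clipped network $S_i^\circ$ belongs to $\Phi_i$.

Finally, fix $x$ and $t$. By Chebyshev's inequality and \eqref{eq:ratio}, the probability that $(Y_t,x,t)$ is not good is
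\[
O(n^{-2})+O\big((n/\sqrt\tau)^{D_Y}n\gamma\big)=O(n^{-2}).
\]
By \eqref{eq:tweedie} and the clipping, $S_i^\circ-s$ has fourth moment $O(\bs^{-4}\log^2n)$. By Cauchy--Schwarz, these points contribute $\tO(1/(n\bs^2))$ to the mean squared error. Integrating over $I_i$ gives $\cE_i(S_i^\circ)=\tO(\rho^2+1/n)=\tO(\rho^2)$. \qed

\section{Proof of Lemma \ref{lem:gen}}

Fix $i$, write $S^\circ=S_i^\circ$, and rescale $\lambda$ so that it lies in $[\frac12,1]$ on $I_i$. For $S\in\Phi_i$, evaluated at $(m_ty+\sigma_tZ,x,t)$, put
\[
\|S\|_{x,y}^2=\int_{I_i}\E_Z\|S\|^2\lambda(t)\dd t,\qquad
\ell_S(x,y)=\|S+Z/\sigma_t\|_{x,y}^2,\qquad e(S)=\E\|S-s\|_{X,Y}^2 .
\]
Then $e(S)\asymp\cE_i(S)$, and the bound $V_i$ gives $0\le\ell_S\le M$ with $M=O(\log^2n)$. By the triangle inequality,
\begin{equation}\label{eq:lip}
|\ell_S-\ell_{S'}|\le2\sqrt M\,\|S-S'\|_{x,y}.
\end{equation}
By \eqref{eq:tweedie} and orthogonality, $\E\ell_S-e(S)$ does not depend on $S$ \cite{Vin}. We compare $S$ with the bounded network $S^\circ$ rather than with the unbounded score. For $g_S=\ell_S-\ell_{S^\circ}$ this gives
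\[
|g_S|\le M,\qquad\E g_S=e(S)-e(S^\circ),\qquad\E g_S^2\le8M\big(e(S)+e(S^\circ)\big).
\]
Let $\E_n$ denote the sample mean. By Bernstein's inequality, with probability at least $1-e^{-q}$,
\[
\E g_S-\E_ng_S\le\sqrt{2q\,\E g_S^2/n}+2Mq/n\le\tfrac12\big(e(S)+e(S^\circ)\big)+10Mq/n .
\]
On this event,
\begin{equation}\label{eq:oracle}
e(S)\le3e(S^\circ)+2\,\E_ng_S+20Mq/n .
\end{equation}

We now pass to a net. Suppose the parameters of two networks in $\Phi_i$ differ by at most $\theta$. Changing one layer at a time shows that their output coordinates at an input $v$ differ by at most $\theta H_i(B_i(W_i+1))^{H_i}(1+\|v\|_\infty)$. Our inputs have second moment $O(T^2)$. By \eqref{eq:lip}, some $\theta$ with $\log(1/\theta)=\tO(1)$ therefore makes the two losses differ by at most $1/n$ on the support of $(X,Y)$. There are at most $(H_i(W_i+1)^2+1)^{R_i}$ sparsity patterns, and each is covered by $(2B_i/\theta+1)^{R_i}$ parameter boxes of side $\theta$. Pick one member of $\Phi_i$ from each box that contains one. The resulting set $\mathcal C$ has $\log|\mathcal C|=\tO(N_i)$.

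With $q=\log|\mathcal C|+2\log n$, inequality \eqref{eq:oracle} holds on all of $\mathcal C$ with probability at least $1-n^{-2}$. The representative $S$ of $\wh S$ satisfies $\E_ng_S\le\E_ng_{\wh S}+1/n\le1/n$ and $e(\wh S)\le e(S)+1/n$. A union bound over the $\cI\le n$ blocks completes the proof. \qed

\section{Proof of Lemma \ref{lem:sample}}

Fix the sample and $x$, and write $U_t=Y^\dagger_{T-t}$ for the backward path indexed by noise time. For $0\le i\le\cI$, let $P_i$ be the law of the path \eqref{eq:back} when it starts from $p_T(\cdot\,|\,x)$, uses the true score $s$ for $t\ge t_i$, and uses $\wh S$ for $t<t_i$. On $[\tau,T]$ both drifts are Lipschitz in space with linear growth; for $s$ this holds because $\mu_x$ has bounded support. By time reversal \cite{HP}, $U_t\sim p_t(\cdot\,|\,x)$ under $P_i$ for $t\ge t_i$. The drifts of $P_{i-1}$ and $P_i$ differ only on $I_i$, so Girsanov's theorem \cite[Section 3.5]{KS} gives
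\[
{\rm KL}(P_{i-1}\,\|\,P_i)=\int_{I_i}\delta_t\,\E_{P_{i-1}}\|(\wh S-s)(U_t,x,t)\|^2\dd t\le c_2\,\cE_i(\wh S;x).
\]
For densities $p,q$, factor $p-q=(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)$ and recall that $\int(\sqrt p-\sqrt q)^2\le{\rm KL}(p\,\|\,q)$. By Cauchy--Schwarz, every square-integrable function $g$ of the path satisfies
\begin{equation}\label{eq:hell}
|\E_{P_i}g-\E_{P_{i-1}}g|\lesssim\big(\E_{P_i}g^2+\E_{P_{i-1}}g^2\big)^{1/2}\,\cE_i(\wh S;x)^{1/2}.
\end{equation}
The actual sampler differs from $P_\cI$ only in its initial law. By convexity and Pinsker's inequality, their total variation distance is at most $\TV(p_T(\cdot\,|\,x),\mathcal N(0,I))\lesssim e^{-c_1T}\le1/n$. As $\pi$ is bounded, this costs $O(1/n)$ in either metric.

\smallskip
\emph{Wasserstein distance.}
If $\|y\|\le L/2$, then $\|\pi(u)-y\|\le\|u-y\|$ for every $u$, because $\|u\|_\infty>L$ forces $\|u-y\|\ge L/2\ge\|y\|$. Hence the law of $\pi(U_\tau)$ under $P_0$ is within $\E[\|Y_\tau-Y\|\mid X=x]\lesssim\sqrt\tau$ of $\mu_x$. The same inequality gives
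\begin{equation}\label{eq:trunc}
\|\pi(u)-\pi(u')\|\le\|u-u'\|+2\,{\rm dist}\big(u',\mathbb B(0,L/2)\big).
\end{equation}
Let $f$ be $1$-Lipschitz and put $g=f(\pi(U_\tau))-f(\pi(U_{t_i}))$. The subtracted term has the same mean under $P_i$ and $P_{i-1}$. By \eqref{eq:hell} and telescoping, it suffices to show that $\E g^2\lesssim\bs_i^2\log n$ under both laws.

For $t_i>1$ this holds because $g$ is bounded. Let $t_i\le1$. Under either law, the score used at a time $t<t_i$ has $L^2$ norm $O(\sqrt{\log n/t})$, by the bounds $V_j$ for $\wh S$ and by \eqref{eq:tweedie} for $s$. Its integral over $[\tau,t_i]$ is $O(\sqrt{t_i\log n})$ in $L^2$. The Brownian term is $O(\sqrt{t_i})$, and $U_{t_i}$ is $O(1)$, in the same norm. Gr\"onwall's inequality now gives $\E\|U_\tau-U_{t_i}\|^2\lesssim t_i\log n$. Also $\E\,{\rm dist}(U_{t_i},\mathbb B(0,L/2))^2\le D_Y\sigma_{t_i}^2$, so \eqref{eq:trunc} gives the required bound.

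\smallskip
\emph{Total variation.}
Apply \eqref{eq:hell} to indicators of events determined by $U_\tau$, and telescope. The map $\pi$ fixes $\mu_x$ and does not increase total variation, so it remains to bound $\TV(p_\tau(\cdot\,|\,x),\mu_x)$. Let $v$ be the density of $\mu_x$, extended by zero. Given $Z$, the density of $Y_\tau$ is $m_\tau^{-D_Y}v((\cdot-\sigma_\tau Z)/m_\tau)$. Put $\Delta=\sqrt\tau(1+\|Z\|)$. If $\Delta\le1$, this density differs from $v$ by $O(\Delta^{\alpha_Y\wedge1})$ on the intersection of their supports, and the rest of the supports has volume $O(\Delta)$. The $L^1$ distance is thus $O(\Delta^{\alpha_Y\wedge1})$, and this is trivially true for $\Delta>1$ as well. Averaging over $Z$ gives $O(\tau^{(\alpha_Y\wedge1)/2})$. \qed

\end{document}
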